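# Generalized echo state filters need the axiom of choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** An echo state network has at least one solution for every bounded input, and a generalized filter is a rule that picks one of them. This paper determines when that rule can be both causal and measurable. A reservoir matrix admits such a rule for every input layer exactly when each of its strongly connected components either has the echo state property or has a sign pattern in which the length of a closed walk determines its sign. For all other irreducible sign patterns, measurability and causality therefore force uniqueness and fading memory. The obstruction already appears with one input channel. Almost every unbiased tanh network whose dominant eigenvalues are non-real and lie outside the unit circle has no measurable causal filter once the input range is large. With probability tending to one, this covers Gaussian reservoirs of spectral radius above one. Causal time-invariant filters always exist, but this cannot be proved from dependent choice alone.

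## 1 Introduction

An **echo state network (ESN)** processes an input sequence $z\in(\mathbb R^n)^{\mathbb Z}$ through the equation

$$x_t=\sigma(Ax_{t-1}+Cz_t+\zeta),\qquad t\in\mathbb Z, \tag{1.1}$$

followed by a linear readout. Here $A$ is the $N\times N$ reservoir matrix, $C$ is the input mask, $\zeta$ is the input shift, and the squashing function $\sigma$ acts componentwise. The network has the **echo state property (ESP)** when each input has exactly one solution.

The universality theorem of Grigoryeva and Ortega [7] does not require the ESP. They prove that bounded inputs always have solutions, select one for each input with the axiom of choice, and call the result a **generalized filter**. Their approximation estimate holds for every selection. The same device is used in [12], and Gonon and Ortega [6] later showed that universality can also be achieved within the ESP class.

This paper studies the selection itself. Generalized filters are described in [7] as causal. An arbitrary selection need not be, since it may consult future inputs, but we show that a causal and time-invariant one always exists. A Borel selection also always exists, by the Kuratowski–Ryll-Nardzewski theorem. A filter that is to be computed as a limit of finite runs, or applied to a random signal as it arrives, needs causality and measurability together. *Which networks have a generalized filter that is both causal and measurable?*

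The reservoir computing literature has concentrated on the number of solutions. Sufficient conditions for the ESP appear in [2, 9, 21]. Jaeger [9] showed that an unbiased tanh network loses the ESP when its spectral radius exceeds one and the zero input is allowed. Without the ESP, the full solution set has been studied in [4, 13, 14], and Ortega and Rossmannek [16] proved that it depends continuously on the input at generic inputs. These results do not say whether a single solution can be followed causally.

The closest earlier work is in probability theory. The equation $X_t=Z_tX_{t-1}$ of Tsirelson and Yor [20, 22], posed on a compact group, may have no solution adapted to $Z$. Semigroup actions and finite automata are treated in [8, 23]. Ochs and Oseledets [15] constructed random maps of a ball that have no random fixed point. In an ESN the maps cannot be designed freely. The state space is also a cube, so stable solutions are accompanied by unstable ones, and these must be excluded too.

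The main contributions are two theorems.

- **Theorem 4.1** classifies the reservoir matrices that admit a measurable causal filter for every input layer, with and without time-invariance. For irreducible matrices outside an explicit family of sign patterns, *this happens only when the ESP holds*.
- **Theorem 4.5** treats tanh networks with a given generic mask and as few as one or two channels. Under a condition on the sign pattern or on the dominant eigenvalues, it strengthens Jaeger's conclusion. Beyond spectral radius one, *no solution at all can be selected causally and measurably*.

The strategy is to find two input words, one of which preserves a bit stored in the state while the other flips it. A causal filter would then have to assign a parity to an infinite sequence of coin tosses. Tanh neurons with suitably designed weights are known to store bits [11]. Here the weights are given and the input alone has to do the work. We use saturation to reduce the network to maps of the real line. When there are few channels, the Borsuk–Ulam theorem leads from a saturated state back to the unstable equilibrium, which supplies the required amplification.

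The paper is organized as follows.

- Section 2 constructs causal filters and identifies the obstruction to their measurability.
- Section 3 produces that obstruction from maps of one variable.
- Section 4 proves the two main theorems and their consequences.

Auxiliary proofs are collected in the appendices.

## 2 Causal and measurable generalized filters

### 2.1 Notation

**Networks.** Throughout, $\sigma:\mathbb R\to[-1,1]$ is a $C^1$ function with limits $\pm1$ at $\pm\infty$. We assume that $\sigma'>0$, that $\sigma'$ vanishes at infinity, and that $\sigma$ is affine on no interval. The hyperbolic tangent, the normalized arctangent, the error function and the softsign all qualify. We write $L=\max\sigma'$ and $Q=[-1,1]^N$, and we denote the spectral radius by $\rho(A)$.

Set $F_z(x)=\sigma(Ax+Cz+\zeta)$. A **word** is a finite sequence $w=(z_1,\dots,z_m)$ of inputs, and $F_w=F_{z_m}\circ\dots\circ F_{z_1}$. The word $ww'$ is $w$ followed by $w'$.

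**Filters.** Let $K_M$ be the set of sequences $z\in(\mathbb R^n)^{\mathbb Z}$ with $\|z_t\|\le M$ for all $t$, endowed with the product topology. A generalized filter on $K_M$ is a map $U:K_M\to Q^{\mathbb Z}$ such that every $U(z)$ solves (1.1). The readout plays no role. The filter is

- **causal** if $U(z)_t$ depends only on $(z_s)_{s\le t}$;
- **time-invariant** if it commutes with time shifts;
- **measurable** if it is measurable for the completion of every Borel probability measure on $K_M$.

Borel filters are measurable. A causal time-invariant filter has the **fading memory property** when it is continuous for the product topologies [7].

**Signed graphs.** The graph of $A$ has an edge $j\to i$ with the sign of $A_{ij}$ whenever $A_{ij}\neq0$. The sign of a walk is the product of the signs of its edges. A **component** is a strongly connected component $S$, and $A_S$ is the corresponding principal submatrix.

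A component is **mixed** if it contains two closed walks of equal length and opposite signs. Such walks can then be based at any vertex $r\in S$: take a closed walk from $r$ that meets both, and splice in one or the other. An irreducible matrix is called mixed when its only component is.

### 2.2 Existence of causal filters

The following statement supplies the causality asserted in [7] and adds time-invariance. Its proof, in Appendix 5.1, uses the axiom of choice and Brouwer's theorem.

**Proposition 2.1.** *Every echo state network has a causal and time-invariant generalized filter on every $K_M$.*

### 2.3 The obstruction to measurability

**Definition 2.2.** Let $s_1,s_2\in\{+,-\}$. A **toggle of type $(s_1,s_2)$** consists of two words $a_1,a_2$ of equal length and two open subsets $V_+,V_-$ of $Q$ with disjoint closures, such that:

**(T1)** $F_{a_i}(\overline{V_\pm})\subset V_{\pm s_i}$ for $i=1,2$.

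**(T2)** For every $x\in Q$, at least one of $F_{a_1}(x)$ and $F_{a_2}(x)$ lies in $V:=V_+\cup V_-$.

Since $Q$ is compact, both conditions persist when the maps $F_{a_i}$ are replaced by uniformly close ones.

**Theorem 2.3.** *Suppose that the network has a toggle whose letters have norm at most $M$.*

**(i)** *If the type is $(+,-)$, no causal generalized filter on $K_M$ is measurable. Moreover, there is a stationary ergodic input process $Z$ with finitely many values for which (1.1) has no almost sure solution of the form $H_t(\dots,Z_{t-1},Z_t)$ with Borel maps $H_t$.*

**(ii)** *If the type is $(-,-)$, the same conclusions hold for causal time-invariant filters and for maps $H_t$ that do not depend on $t$.*

**Proof.** We adapt the classical argument that an infinite parity function is not measurable; compare [10, 22]. Let $m$ be the common length of the words, and give $\Omega=\{1,2\}^{\mathbb Z}$ the fair coin measure $\mathbb P$. Let $z(\omega)$ be the input that carries the word $a_{\omega_k}$ at times $(k-1)m+1,\dots,km$.

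Suppose that $U$ is causal and measurable, and put $X_k(\omega)=U(z(\omega))_{km}$. Then $X_k$ is measurable, depends only on $(\omega_j)_{j\le k}$, and satisfies

$$X_k=F_{a_{\omega_k}}(X_{k-1}). \tag{2.1}$$

Let $\pi_j$ change the $j$th coordinate of $\omega$. Call $E\subset\Omega$ **thin** if $E\cap\pi_jE=\emptyset$ for infinitely many $j$. For measurable $E$, approximation by cylinder sets gives $\mathbb P(E\,\triangle\,\pi_jE)\to0$ as $|j|\to\infty$. Hence measurable thin sets are null.

Let $B_k=\{X_k\notin V\}$. By (T1), $B_k\subset B_j$ for $j\le k$. The sequences $\omega$ and $\pi_j\omega$ have the same $X_{j-1}$, so by (T2) they cannot both lie in $B_j$. Thus every $B_k$ is thin. The complement of $\bigcup_kB_k$ is the union of the two sets

$$E_\pm=\{X_k\in V\text{ for all }k,\ X_0\in V_\pm\}.$$

**(i)** Suppose that $j\le0$ and that $\omega$ and $\pi_j\omega$ both lie in $E_+\cup E_-$. They have the same $X_{j-1}\in V$. By (T1), their states $X_j$ lie in opposite sets $V_\pm$, and so do their states $X_0$. Hence $E_+$ and $E_-$ are thin. This makes $\Omega$ a countable union of null sets, a contradiction.

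**(ii)** Let $\vartheta$ be the shift on $\Omega$. Time-invariance gives $X_k\circ\vartheta=X_{k+1}$, so $\vartheta$ exchanges $E_+$ and $E_-$. Both sets then have measure $1/2$ and are invariant under the ergodic map $\vartheta^2$, a contradiction.

For the statements about processes, let $Z$ be $z(\omega)$ delayed by an independent uniform element of $\{0,\dots,m-1\}$. This process is stationary and ergodic, being a factor of a tower of height $m$ over $\vartheta$. On the event of zero delay, a solution of the stated form gives (2.1) outside a null set. Enlarge that set so that it is invariant under $\vartheta$ and all the $\pi_j$, and repeat the argument on its complement. ∎

## 3 Reduction of a network to maps of one variable

Since toggles are stable under uniform perturbations, they can be constructed in a limit. A **limit word** is a sequence $w=(w^j)_{j\in\mathbb N}$ of words such that $F_{w^j}$ converges uniformly on $Q$ to a map $F_w$. Its length is the sequence of the lengths of the $w^j$. Limit words are concatenated term by term, and $F_{ww'}=F_{w'}\circ F_w$.

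Fix a continuous curve $\iota:\mathbb R\to Q$. A **block** is a limit word $w$ together with a continuous function $h:Q\to\mathbb R$ such that $F_w=\iota\circ h$. Its **response** is $g=h\circ\iota:\mathbb R\to\mathbb R$. The concatenation of $(w,h)$ and $(w',h')$ is the block $(ww',g'\circ h)$, whose response is $g'\circ g$.

A **scalar reduction** is a family of blocks that is closed under concatenation and in which any constant can be added to $h$ without changing the length.

**Proposition 3.1.** *Suppose that a scalar reduction contains the following.*

**(a)** *A block whose response $f$ is $C^1$, is increasing on a compact interval $J$, maps $J$ into its interior, and has a fixed point $p\in J$ with $f'(p)>1$.*

**(b)** *For each $\delta>0$, two blocks of equal length whose responses $g_1,g_2$ have oscillation less than $\delta$ on $\mathbb R$, with $s_ig_i$ strictly increasing on $J$.*

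*Then the network has a toggle of type $(s_1,s_2)$.*

**Proof.** Choose $\eta>0$ and $\theta>1$ such that $[p-3\eta,p+3\eta]\subset J$ and $f'\ge\theta$ on this interval. Put

$$I_\pm=\{y\in J:\pm(y-p)\ge2\eta\}.$$

If $y\in J$ and $\pm(y-p)\ge d>0$, monotonicity gives

$$\pm(f^k(y)-p)\ge\min\{\theta^kd,\,3\eta\}. \tag{3.1}$$

Apply (b) with $\delta=\eta$. Set $g_0=g_1$, $s_0=s_1$, and $(y_0,y_1,y_2)=(p,\,p-\eta,\,p+\eta)$. For $k\ge1$, the functions

$$\Theta_i=f^k\circ\big(g_i-g_i(y_i)+p\big),\qquad i=0,1,2,$$

are responses of blocks $w_i$ of equal length, and they take values in the interior of $J$. By (3.1) and the strict monotonicity of the $g_i$, we can fix $k$ so large that

$$y\in J,\quad \pm(y-y_i)\ge\eta\quad\Longrightarrow\quad\Theta_i(y)\in\operatorname{int}I_{\pm s_i}. \tag{3.2}$$

Let $h$ be the function attached to the block $w_0w_0$. It takes values in $J$, and $h\circ\iota=\Theta_0\circ\Theta_0$ maps $I_\pm$ into $\operatorname{int}I_\pm$. The open sets $V_\pm=h^{-1}(\operatorname{int}I_\pm)$ therefore contain $\iota(I_\pm)$. Their closures lie in the disjoint sets $h^{-1}(I_\pm)$.

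For $i=1,2$ let $a_i=w_0w_0w_i$, so that $F_{a_i}=\iota\circ\Theta_i\circ h$. Condition (T1) follows from (3.2). So does (T2), using $i=1$ when $h(x)\ge p$ and $i=2$ when $h(x)\le p$. For large $j$, the words $a_1^j$ and $a_2^j$ form a toggle. ∎

The first scalar reduction that we use is obtained by saturating all neurons but one. Put $\overline{\mathbb R}=[-\infty,\infty]$, $\sigma(\pm\infty)=\pm1$ and $\sigma'(\pm\infty)=0$. A **drive** is a point in the closure of $\{Cz+\zeta:z\in\mathbb R^n\}$ in $\overline{\mathbb R}^N$. The map $(x,u)\mapsto\sigma(Ax+u)$ is continuous on the compact space $Q\times\overline{\mathbb R}^N$. Hence every string of $m$ drives is represented by a limit word of constant length $m$.

Suppose that the rows $C_i$ of $C$ are nonzero and pairwise linearly independent. For each $i$, fix a vector $z^i$ that is annihilated by $C_i$ and by no other row. Given $b\in\mathbb R$, choose $z'$ with $C_iz'+\zeta_i=b$ and define the **gate**

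$$\Gamma_i(b)=\lim_{\Lambda\to+\infty}\big(C(\Lambda z^i+z')+\zeta\big).$$

Its $i$th entry is $b$. Its other entries are infinite and independent of $b$.

Fix a neuron $r$ and put $\iota(y)=\sigma(\Gamma_r(y))$. A **loop at $r$** is a string of drives $u_1,\dots,u_m$ that ends with a gate $\Gamma_r(b)$. If $x_0,x_1,\dots$ are the successive states, the loop is a block with $h(x_0)=(Ax_{m-1})_r+b$. Loops at $r$ form a scalar reduction. Their responses are bounded and $C^1$, with

$$g'(y)=\sigma'(y)\,(AD_{m-1}A\cdots D_1A)_{rr},\qquad D_t=\operatorname{diag}\sigma'(Ax_{t-1}+u_t), \tag{3.3}$$

where $x_0=\iota(y)$. In particular, $g'$ vanishes at infinity.

These responses need not be monotone. The next lemma, proved in Appendix 5.2, shows that a single steep point is enough.

**Lemma 3.2.** *Let $g:\mathbb R\to\mathbb R$ be bounded and $C^1$, with $g'$ vanishing at infinity and $\|g'\|_\infty>1$. Then some composition $f$ of maps of the form $g+\text{constant}$ has the properties listed in (a).*

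**Proposition 3.3.** *Let the rows of $C$ be nonzero and pairwise linearly independent. Suppose that some loop at $r$ has a response with $\|g'\|_\infty>1$, and that two closed walks at $r$ have the same positive length and signs $s_1,s_2$. Then the network has a toggle of type $(s_1,s_2)$. The two walks may coincide.*

**Proof.** Lemma 3.2 gives (a). To a closed walk $r=i_0\to i_1\to\dots\to i_m=r$ associate the loop $\Gamma_{i_1}(0),\dots,\Gamma_{i_m}(0)$. Its response is a composition of maps

$$y\mapsto A_{i_ki_{k-1}}\sigma(y)+\text{constant}.$$

It is therefore bounded and strictly monotone, in the direction given by the sign of the walk.

Let $\gamma_1,\gamma_2$ be the responses of the two walks, and put $g_i=\gamma_1\circ(\gamma_1\circ\gamma_i+b)$. The corresponding loops have equal length, and $s_ig_i$ is strictly increasing. Since $\gamma_1$ is bounded and has a limit at $+\infty$, the oscillation of $g_i$ tends to zero as $b\to+\infty$. This gives (b), and Proposition 3.1 applies. ∎

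## 4 Measurable causal filters and the echo state property

### 4.1 Classification of reservoir matrices

We say that a component $S$ **has the ESP** if the equation

$$x_t=\sigma(A_Sx_{t-1}+u_t),\qquad t\in\mathbb Z, \tag{4.1}$$

has exactly one solution for every bounded sequence $u$ in $\mathbb R^S$. By [7, Corollary 3.2], it always has at least one.

**Theorem 4.1.** *Let $A$ be any real $N\times N$ matrix.*

**(i)** *If every mixed component has the ESP, then for all $C$, $\zeta$ and $M$ the network has a Borel causal generalized filter on $K_M$. Otherwise, for every $C$ of rank $N$, every $\zeta$ and all sufficiently large $M$, no causal generalized filter on $K_M$ is measurable.*

**(ii)** *If every component that contains a negative closed walk has the ESP, then for all $C$, $\zeta$ and $M$ the network has a Borel, causal and time-invariant generalized filter on $K_M$. Otherwise, for every $C$ of rank $N$, every $\zeta$ and all sufficiently large $M$, no causal time-invariant generalized filter on $K_M$ is measurable.*

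*In the negative cases, the network has a toggle of type $(+,-)$ and $(-,-)$, respectively.*

**Corollary 4.2.** *Let $A$ be irreducible and mixed, and let $C$ have rank $N$. The following are equivalent.*

1. *On every $K_M$ there is a measurable causal generalized filter.*
2. *On every $K_M$ the network has the echo state property.*
3. *On every $K_M$ there is a causal time-invariant generalized filter with the fading memory property.*

Theorem 4.1(i) shows that 1 implies 2. Under the ESP, the unique filter is causal and time-invariant [7, Proposition 2.1]. It is also continuous, because its graph is closed and $Q^{\mathbb Z}$ is compact (see [13]). Thus 2 implies 3, and 3 clearly implies 1.

**Corollary 4.3.** *Let*

$$\sigma=\tanh,\qquad A=\begin{pmatrix}3&-1\\1&0\end{pmatrix},\qquad C=I,\qquad\zeta=0.$$

*If Zermelo–Fraenkel set theory ZF is consistent, then ZF with the axiom of dependent choice does not prove that this network has a causal generalized filter on every $K_M$.*

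This is proved in Appendix 5.3. The theorem relies on the following lemma, proved in Appendix 5.4.

**Lemma 4.4.** *If $S$ does not have the ESP, then the products $D_kA_S\cdots D_1A_S$, with $k\ge0$ and diagonal matrices $0\le D_t\le LI$, form an unbounded set.*

**Proof of the theorem.** *Nonexistence.* Let $C$ have rank $N$, and let $S$ be a component without the ESP. Then $A_S\ne0$, so any two vertices of $S$, equal or not, are joined by a walk of positive length. Fix $r\in S$.

By Lemma 4.4, there are $i,j\in S$ for which the entries $(AD_kA\cdots D_1A)_{ij}$ are unbounded, where the $D_t$ are extended by zero outside $S$. Fix walks of positive length from $r$ to $j$ and from $i$ to $r$. Prolong the products along these walks, using the diagonal matrix $Le_le_l^\top$ at each vertex $l$ that is traversed. The $(r,r)$ entry of the prolonged product is a fixed nonzero multiple of the original $(i,j)$ entry. Hence the numbers $(AD_{m-1}A\cdots D_1A)_{rr}$ are unbounded as well.

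Every point of $\overline{\mathbb R}^N$ is a drive, and $\sigma'$ maps $\overline{\mathbb R}$ onto $[0,L]$. Starting from $\iota(0)$, we can therefore choose $u_1,\dots,u_{m-1}$ successively so as to produce any prescribed $D_1,\dots,D_{m-1}$ in (3.3). Some loop at $r$ then has $|g'(0)|>1$.

If $S$ is mixed, Proposition 3.3 gives a toggle of type $(+,-)$. If $S$ contains a negative closed walk, take $r$ on that walk and use it twice to get a toggle of type $(-,-)$. Theorem 2.3 yields both negative statements.

*Existence.* We first select a solution of (4.1) for each component, as a function of the bounded sequence $u$.

If $S$ has the ESP, start (4.1) from the state $0$ at time $s$ and let $s\to-\infty$. Every cluster point of these trajectories is a solution, so they converge to the unique one. The limit is a Borel, causal and time-invariant function of $u$.

Otherwise, either hypothesis implies that $S$ is not mixed. Fix $r\in S$. The lengths $l$ of the closed walks at $r$ form an additive monoid, and the sign $\chi(l)$ is a well-defined homomorphism on it. It extends to the group $d\mathbb Z$ generated by these lengths, where $d\geq1$. Put $\bar\chi(t)=\chi(d)^{\lfloor t/d\rfloor}$, so that $\bar\chi(t+l)=\chi(l)\bar\chi(t)$ for $l\in d\mathbb Z$. For $i\in S$ define

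$$\nu_i(t)=\operatorname{sgn}(\gamma)\,\bar\chi(t-|\gamma|),$$

where $\gamma$ is a walk from $r$ to $i$ and $|\gamma|$ is its length. If $\beta$ is a walk from $i$ back to $r$, this expression equals $\operatorname{sgn}(\beta)\bar\chi(t+|\beta|)$, so it does not depend on $\gamma$. Appending an edge to a walk shows that

$$\nu_i(t)\,A_{ij}\,\nu_j(t-1)\ge0\qquad\text{for all }i,j\in S.$$

In the coordinates $\nu_i(t)x_{t,i}$, equation (4.1) is therefore order preserving, and the standard pullback construction for such systems [1] applies. Start at time $s$ from the largest state, whose coordinates all equal $1$. The resulting trajectories decrease as $s\to-\infty$, so they converge to a solution. The limit is a Borel and causal function of $u$. If $S$ has no negative closed walk, then $\nu$ does not depend on $t$ and the limit is also time-invariant.

Finally, order the components so that $A$ is block lower triangular, and make these selections one after another. The sequence $u$ that drives a component is an affine function of $z_t$ and of the states of earlier components at time $t-1$. Composition preserves Borel measurability, causality and time-invariance. ∎

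### 4.2 Tanh networks with one or two input channels

In applications, $n$ is usually much smaller than $N$. The next theorem makes no rank assumption, and the number of channels it needs does not grow with $N$.

**Theorem 4.5.** *Let $\sigma=\tanh$, $\zeta=0$ and $N\ge2$. The following holds for Lebesgue almost every pair $(A,C)$ with $\rho(A)>1$, and for all sufficiently large $M$.*

**(i)** *Let $n\ge2$. A measurable causal generalized filter exists on $K_M$ if and only if $A$ is not mixed. One that is also time-invariant exists if and only if $A$ has no negative closed walk.*

**(ii)** *Let $n\ge1$. If the eigenvalues of $A$ of largest modulus are not real, then no causal generalized filter on $K_M$ is measurable.*

*In each negative case, the network has a toggle of the corresponding type. The conclusions hold under the conditions (G1)–(G3) below, which are invariant under positive rescaling of $A$.*

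**Corollary 4.6.** *Let $G$ have independent standard Gaussian entries, and let $A=\rho\,G/\rho(G)$ with $\rho>1$. Let $C$ be independent of $G$ and have a density. Consider the event that the network $x_t=\tanh(Ax_{t-1}+Cz_t)$ has no measurable causal generalized filter on $K_M$ for large $M$. Its probability is exactly $1-2^{N-N^2}$ when $n\ge2$. When $n=1$, it tends to one as $N\to\infty$.*

This is proved in Appendix 5.5.

**Remark 4.7.** Toggles persist under small changes of $A$, $C$ and $\zeta$, so the negative conclusions hold on open sets of networks. The bound $M$ is not explicit, and the input process in Theorem 2.3 depends on the network. The results are therefore compatible with almost sure uniqueness for particular input laws [14] and with fading memory at generic inputs [16]. We do not classify networks with scalar input and a real dominant eigenvalue, or networks with few channels and an arbitrary shift $\zeta$.

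Let $c$ be the first column of $C$. We use the following conditions.

**(G1)** $A$ is invertible and has no zero entry, and $A^{-1}$ has no zero diagonal entry. Every power $A^k$, $k\geq1$, has simple eigenvalues. Eigenvalues of $A$ of equal modulus are equal or conjugate. No left or right eigenvector has a zero entry.

**(G2)** The numbers $|c_i|$ are nonzero and distinct, and $c,Ac,\dots,A^{N-1}c$ span $\mathbb R^N$. With $\Delta=\operatorname{diag}(c)\operatorname{diag}(A^{-1}c)$, we have $\ell\Delta q\neq0$ for every left eigenvector $\ell$ and every right eigenvector $q$ of $A$.

**(G3)** If $n\ge2$, the rows of the matrix formed by the first two columns of $C$ are pairwise linearly independent.

Appendix 5.6 shows that these conditions hold almost everywhere. Let $x^*=\operatorname{sgn}(c)$ be the vertex of $Q$ reached when the first channel saturates the network. A **scalar word** is a word that uses only that channel. The next two lemmas are proved in Appendices 5.7 and 5.8.

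**Lemma 4.8.** *Assume (G1) and (G2).*

**(i)** *The set $O$ of states that some scalar word sends to $0$ is open and contains $x^*$.*

**(ii)** *For every nonzero $v\in\mathbb R^N$ and every left eigenvector $\ell$, there is a scalar word $w$ with $F_w(0)=0$ and $\ell\,DF_w(0)v\ne0$.*

**Lemma 4.9.** *Let $A$ be diagonalizable over $\mathbb C$ with $\rho=\rho(A)>1$, and let $F_0(x)=\tanh(Ax)$. There are integers $T_j\to\infty$ such that the maps $\xi\mapsto F_0^{T_j}(\rho^{-T_j}\xi)$ converge, in $C^1$ on compact sets, to a map $\Phi:\mathbb R^N\to Q$.*

**Proof of the theorem.** Let $\ell$ be a left eigenvector for an eigenvalue $\lambda$ of modulus $\rho=\rho(A)$. Every derivative $DF_w(x)$ of an ordinary word is invertible. Concatenating the words given by the two parts of Lemma 4.8, we obtain, for each $x\in O$ and $v\neq0$, a scalar word $w$ such that

$$F_w(x)=0,\qquad \ell\,DF_w(x)v\ne0. \tag{4.2}$$

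**Proof of part (i).** The existence statements are contained in Theorem 4.1. For the converse, rotate $z$ in the plane of the first two channels, starting from the first basis vector, until an entry of $Cz$ first vanishes. By (G3), exactly one entry vanishes, say the $r$th. Use this position as the vector $z^r$ that defines the gates at $r$.

The state $\iota(y)$ then agrees with $x^*$ outside the $r$th coordinate, and it tends to $x^*$ as $x_r^*y\to+\infty$. Since $O$ is open, $\iota(y)\in O$ for some finite $y$. By (4.2), there is a word $w$ that sends $\iota(y)$ to $0$ and for which $v=DF_w(\iota(y))\iota'(y)$ satisfies $\ell v\ne0$.

Consider the loop formed by $w$, then $T$ zero inputs, then $\Gamma_i(0)$ and $\Gamma_r(0)$. Its response satisfies

$$g'(y)=A_{ri}\,(A^{T+1}v)_i.$$

We have $|\ell A^{T+1}v|=\rho^{T+1}|\ell v|\to\infty$, and no entry of $A$ vanishes. Hence $|g'(y)|>1$ for suitable $T$ and $i$.

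If $A$ is mixed, Proposition 3.3 gives a toggle of type $(+,-)$. If $A$ has a negative closed walk, it has one at $r$: a closed walk from $r$ that meets the negative one changes sign when the latter is spliced in. Proposition 3.3 then gives a toggle of type $(-,-)$. Theorem 2.3 concludes this part.

**Proof of part (ii).** We use only the first channel. Gates are no longer available, so we build a different scalar reduction.

*Step 1: the blocks.* Let $r$ be the index of the smallest $|c_i|$, and put $\phi(x)=\exp(-2x_r^*(Ax)_r)$. For an input $\Lambda\to+\infty$ write $\epsilon=2e^{-2|c_r|\Lambda}$. The expansion $\tanh y=1-2e^{-2y}+O(e^{-4y})$ gives, uniformly on $Q$,

$$F_\Lambda(x)=x^*-\epsilon\,x_r^*\,\phi(x)\,e_r+o(\epsilon).$$

By (4.2), choose $w$ with $F_w(x^*)=0$ and $\ell\,DF_w(x^*)e_r\ne0$. Put $v=-x_r^*A^NDF_w(x^*)e_r$, so that $\ell v\ne0$. By (G2), there is a scalar word $u$ of length $N$ with $\sum_{t=1}^NA^{N-t}cu_t=v$. For fixed $\beta\in\mathbb R$, the word made of $\Lambda$, then $w$, then $\epsilon\beta u$ sends $x$ to

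$$\epsilon\,(\phi(x)+\beta)\,v+o(\epsilon),$$

again uniformly on $Q$.

Fix $\kappa>0$, $b\in\mathbb R$ and an integer $k\ge0$. Take $\epsilon=\kappa\rho^{-T_j}$ and $\beta=b/\kappa$. Place $k$ zero inputs before this word and $T_j$ zero inputs after it. By Lemma 4.9, the resulting maps converge uniformly to

$$x\mapsto\Phi\big((\kappa\,\phi(F_0^k(x))+b)\,v\big).$$

With $\iota(y)=\Phi(yv)$, this is a block whose response is

$$\kappa\psi_k+b,\qquad\text{where }\psi_k=\phi\circ F_0^k\circ\iota.$$

Its length is $k$ plus a sequence that does not depend on $k$, $\kappa$ or $b$. These blocks and their concatenations form a scalar reduction. Each $\psi_k$ is bounded and $C^1$.

*Step 2: the slopes at the origin.* Write $\lambda=\rho e^{i\theta}$, and let $q$ be a right eigenvector for $\lambda$. By (G1), $\theta/\pi$ is irrational, and all eigenvalues other than $\lambda,\bar\lambda$ have smaller modulus. Hence

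$$\iota'(0)=\lim_j\rho^{-T_j}A^{T_j}v=\alpha q+\overline{\alpha q}$$

for some $\alpha\in\mathbb C$. We have $\alpha\ne0$ because $|\ell\,\iota'(0)|=|\ell v|$. Since $\iota(0)=0$ and $q_r\ne0$, there are $R>0$ and $\theta_0\in\mathbb R$ such that

$$\psi_k'(0)=-2x_r^*\big(A^{k+1}\iota'(0)\big)_r=R\rho^k\cos(k\theta+\theta_0). \tag{4.3}$$

*Step 3: condition (a).* Choose $k_0$ such that $\psi=\psi_{k_0}$ has $\psi'(0)>0$. Let $I$ be the component of $\{\psi'>0\}$ that contains $0$. Take a compact subinterval of $\overline I$ that contains $0$ and each finite endpoint of $I$, and let $p$ maximize $\psi'$ on it. Then $p\in I$.

There are points $y_-<p<y_+$ in $\overline I$ such that both chords of $\psi$ from $p$ to $y_\pm$ have slope less than $\psi'(p)$. On a side where $I$ is bounded, take the endpoint, at which $\psi'$ vanishes. On a side where $I$ is unbounded, take a distant point and use that $\psi$ is bounded.

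Choose $\kappa$ so that $1/\kappa$ lies strictly between the larger chord slope and $\psi'(p)$. Then $f=p+\kappa(\psi-\psi(p))$ satisfies (a) on $J=[y_-,y_+]$.

*Step 4: condition (b).* We use the identity

$$2\cos(k\theta+\theta_0)\cos((m-k)\theta+\theta_0)=\cos(m\theta+2\theta_0)+\cos((2k-m)\theta).$$

Since $\theta/\pi$ is irrational, the first term on the right has modulus less than $1/2$ for infinitely many $m$. For all large $m$, the second term takes values above $1/2$ and below $-1/2$ as $k$ runs through $\{0,\dots,m\}$. By (4.3), there are therefore $m$ and $k_1,k_2\in\{0,\dots,m\}$ with

$$\psi_{k_1}'(0)\,\psi_{m-k_1}'(0)>0>\psi_{k_2}'(0)\,\psi_{m-k_2}'(0).$$

For small $\kappa>0$, put

$$g_i=(\kappa\psi_{m-k_i})\circ(\kappa\psi_{k_i})\circ(\kappa\psi),\qquad i=1,2.$$

The two blocks have equal length, and the responses have oscillation $O(\kappa)$. The innermost map is strictly increasing on $J$. The other two are evaluated within $O(\kappa)$ of the origin, where their derivatives keep their signs. Thus $g_1$ is strictly increasing and $g_2$ is strictly decreasing on $J$.

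Proposition 3.1 gives a toggle of type $(+,-)$, and Theorem 2.3 completes the proof. ∎

## 5 Appendices

### 5.1 Proof of Proposition 2.1

For left-infinite inputs bounded by $M$, let $T(\dots,z_{-1},z_0)=(\dots,z_{-2},z_{-1})$. It suffices to find a $Q$-valued map $H$ with

$$H(z)=F_{z_0}(H(Tz)), \tag{5.1}$$

since we can then set $U(z)_t=H(\dots,z_{t-1},z_t)$. Declare $z\sim z'$ when $T^kz=T^lz'$ for some $k,l\ge0$. In each class we choose an input $z^*$ and a solution $x^*$ for it, as follows.

If the class contains a periodic input, let $z^*$ be one, with least period $m$. By Brouwer's theorem, $F_{z_0^*}\circ\dots\circ F_{z_{1-m}^*}$ has a fixed point in $Q$, which generates an $m$-periodic solution $x^*$. Otherwise choose any $z^*$ and any solution, which exists by [7, Theorem 3.1(i)]. In this case the inputs $T^kz^*$ are distinct.

In both cases $H(T^kz^*)=x_{-k}^*$ is well defined and satisfies (5.1) on the orbit $\{T^kz^*:k\ge0\}$. Every other input in the class enters this orbit after finitely many applications of $T$. Define $H$ there by (5.1), using induction on the number of applications needed. ∎

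### 5.2 Proof of Lemma 3.2

Let $g_b(y)=g(g(y)+b)$ and $\mu(b)=\|g_b'\|_\infty$. The function $\mu$ is continuous because $g'$ is uniformly continuous, and $\mu(b)\to0$ as $b\to\infty$. If $y_0$ maximizes $|g'|$, then $\mu(y_0-g(y_0))=\|g'\|_\infty^2>1$. Hence there is a convergent sequence $b_j\to b_*$ with $\mu(b_j)>1=\mu(b_*)$.

Choose $p_j$ with $|g_{b_j}'(p_j)|>1$. Then $|g'(p_j)|>1/\|g'\|_\infty$, so the $p_j$ are bounded and we may assume that $p_j\to p_*$. Let $f_j$ be the second iterate of $g_{b_j}-g_{b_j}(p_j)+p_j$, and define $f_*$ in the same way. Then $f_j\to f_*$ and $f_j'\to f_*'$ uniformly, and

$$f_j(p_j)=p_j,\qquad f_j'(p_j)>1,\qquad f_*(p_*)=p_*,\qquad f_*'(p_*)=1,\qquad |f_*'|\le1.$$

The function $y-f_*(y)$ is nondecreasing and tends to $\pm\infty$ at $\pm\infty$. Its zero set is therefore a compact interval containing $p_*$, possibly a single point, on which $f_*'=1$.

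Choose $J=[y_-,y_+]$ containing this zero set in its interior and such that $f_*'>0$ on $J$. Then $f_*(y_-)>y_-$ and $f_*(y_+)<y_+$. For large $j$, these three strict inequalities hold for $f_j$ as well, and $p_j\in J$. Take $f=f_j$. ∎

### 5.3 Proof of Corollary 4.3

The matrix is irreducible. It is mixed, because the walks $1\to1\to1$ and $1\to2\to1$ have opposite signs. Since $\tanh1.7>0.9$, the zero input preserves each of the sets $\{x\in Q:\pm x_1\ge0.9\}$. Each contains a fixed point, so the ESP fails. The proof of Theorem 4.1 then gives a toggle of type $(+,-)$, and it uses no choice principle beyond dependent choice.

Given any causal filter on a sufficiently large $K_M$, the proof of Theorem 2.3 covers $\Omega$ by the thin sets $B_k$ and $E_\pm$. Their thinness does not depend on measurability.

A thin set with the Baire property is meager. Otherwise it would be comeager in some cylinder, and would meet its image under every $\pi_j$ that preserves that cylinder. By the Baire category theorem, one of the sets $B_k,E_\pm$ therefore lacks the Baire property.

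Shelah [19] proved that if ZF is consistent, then so is ZF with dependent choice and the statement that every set of reals has the Baire property. In that theory every subset of $\Omega$ has the Baire property, so the filter does not exist. ∎

### 5.4 Proof of Lemma 4.4

Suppose that the products $P$ are bounded. Following Rota and Strang [18], define the norm $\|v\|_*=\sup_P\|Pv\|$. It satisfies $\|DA_Sv\|_*\le\|v\|_*$ for every diagonal $0\le D\le LI$.

For $x\ne x'$ and $u\in\mathbb R^S$, write

$$\sigma(A_Sx+u)-\sigma(A_Sx'+u)=DA_S(x-x').$$

Here $D_{ii}$ is a difference quotient of $\sigma$, and it is taken to be zero when the two arguments coincide. Since $\sigma$ is affine on no interval, every $D_{ii}$ is less than $L$. Thus $D=\theta D'$ with $\theta<1$ and $0\le D'\le LI$, and the distance in the norm $\|\cdot\|_*$ strictly decreases.

Suppose that two solutions for a bounded $u$ are at distance $d>0$ at time $t_0$. They are at distance at least $d$ at all earlier times. Consider the triples $(x,x',u)$ with $x,x'\in[-1,1]^S$, $\|x-x'\|_*\ge d$ and $\|u\|\le\sup_t\|u_t\|$. They form a compact set, on which the contraction ratio is at most some $\theta_1<1$. Hence

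$$d\le\theta_1^k\,\|x_{t_0-k}-x'_{t_0-k}\|_*\longrightarrow0,$$

a contradiction. So $S$ has the ESP. ∎

### 5.5 Proof of Corollary 4.6

Almost surely $(G,C)$ satisfies (G1)–(G3), and hence so does $(A,C)$.

Suppose that a matrix without zero entries is not mixed. Its diagonal entries then have a common sign $\chi$, and every closed walk of length $l$ has sign $\chi^l$. The walks $1\to j\to i\to1$ and $1\to i\to1$ show that

$$\operatorname{sgn}A_{ij}=\chi\,\nu_i\nu_j,\qquad\text{where }\nu_i=\operatorname{sgn}A_{i1}.$$

Conversely, no sign pattern of the form $\chi\nu_i\nu_j$ is mixed. There are $2^N$ such patterns among $2^{N^2}$ equally likely ones, so Theorem 4.5(i) gives the first claim.

Rider and Sinclair proved that the probability that an eigenvalue of $G$ of largest modulus is real tends to zero as $N\to\infty$ [17, Theorems 1.2 and 1.3 and the discussion following them]. Theorem 4.5(ii) gives the second claim. ∎

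### 5.6 The conditions (G1)–(G3) hold almost everywhere

Condition (G1) follows from the nonvanishing of countably many polynomials in $A$:

- the entries and the principal minors;
- the discriminants of the characteristic polynomials of the powers $A^k$;
- the discriminant of the polynomial with roots $\lambda_i\lambda_j$, $i\le j$, which gives the condition on moduli;
- the determinants $\det(e_i,Ae_i,\dots,A^{N-1}e_i)$ and their analogues for $A^\top$, which give the condition on eigenvectors.

None vanishes identically. Suitable diagonal matrices show this for the discriminants, and a cyclic permutation matrix shows it for the last determinants.

For $A$ satisfying (G1), conditions (G2) and (G3) exclude finitely many proper algebraic sets of masks. In particular, $\ell\Delta q$ is a quadratic form in $c$ in which $c_1^2$ has the nonzero coefficient $\ell_1q_1(A^{-1})_{11}$. Fubini's theorem concludes the argument. ∎

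### 5.7 Proof of Lemma 4.8

**(i)** For scalar words of length $N$, the derivative of $F_w(x)$ with respect to $w$ at $(x,w)=(0,0)$ has columns $A^{N-1}c,\dots,c$ and is invertible. By the implicit function theorem, $O$ contains an open neighborhood $O_0$ of the origin. Hence $O=\bigcup_wF_w^{-1}(O_0)$ is open.

The map $w\mapsto F_w(0)$ from $\mathbb R^{N+1}$ to $\mathbb R^N$ is continuous and odd. By the Borsuk–Ulam theorem [3], it has a zero on the boundary of $[-R,R]^{N+1}$ for every $R>0$. Let $R\to\infty$ along a sequence for which these zeros converge in $\overline{\mathbb R}^{N+1}$.

At least one letter has an infinite limit. Let $t$ be the last such position. By oddness, we may assume that this limit is $+\infty$, so the state at time $t$ converges to $x^*$. The later letters have finite limits, and these form a word that sends $x^*$ to $0$.

**(ii)** Let $\ell A=\lambda\ell$, and suppose that $\ell\,DF_w(0)v=0$ whenever $F_w(0)=0$. Let $\mathcal X$ be the vector space of finitely supported trajectories of the linear system

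$$\xi_0=0,\qquad\xi_t=A\xi_{t-1}+cz_t.$$

Take $\xi\in\mathcal X$, with input $z$, and choose $m\ge N$ such that $\xi_t=0$ for $t\ge m$. The map $w\mapsto F_w(0)$ on $\mathbb R^m$ is a submersion at $0$, and $z$ lies in the kernel of its derivative. There is therefore a curve of words $w(\epsilon)=\epsilon z+O(\epsilon^2)$ with $F_{w(\epsilon)}(0)=0$.

Along this curve, the argument of $\tanh$ at step $t$ is $\epsilon\xi_t+O(\epsilon^2)$. Since $\tanh'y=1-y^2+O(y^4)$,

$$DF_{w(\epsilon)}(0)=A^m-\epsilon^2\sum_{t=1}^mA^{m-t}\operatorname{diag}(\xi_t)^2A^t+O(\epsilon^3).$$

Multiply by $\ell$ on the left and by $v$ on the right. The coefficient of $\epsilon^2$ must vanish, and polarization gives

$$\sum_t\lambda^{-t}\,\ell\operatorname{diag}(\xi_t)\operatorname{diag}(\xi_t')A^tv=0\qquad\text{for all }\xi,\xi'\in\mathcal X. \tag{5.2}$$

The space $\mathcal X$ is nonzero, by a dimension count with $m>N$, and it is invariant under delays. The first nonzero value of a nonzero trajectory in $\mathcal X$ is a multiple of $c$, and its last nonzero value is a multiple of $A^{-1}c$.

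For any large $t$, apply (5.2) to two delayed copies of such a trajectory, one whose support ends at $t$ and one whose support begins at $t$. Only one term survives, and it gives $\ell\Delta A^tv=0$. Now expand $v$ in right eigenvectors. The eigenvalues are distinct and nonzero, so $\ell\Delta q=0$ for every eigenvector $q$ that occurs in the expansion. This contradicts (G2). ∎

### 5.8 Proof of Lemma 4.9

This is Poincaré's rescaling at an unstable fixed point (see [5] for a modern account), of which we only need a compactness version. Put $\Phi_T(\xi)=F_0^T(\rho^{-T}\xi)$, and choose a norm on $\mathbb C^N$ for which $\|A\|=\rho$. There are $\delta_0,K>0$ such that $F_0$ is holomorphic on the ball $\|x\|<\delta_0$ and satisfies there

$$\|F_0(x)\|\le\rho\|x\|(1+K\|x\|).$$

Choose $\delta<\delta_0/2$ with $\exp(2K\delta/(\rho-1))\le2$. For complex $\xi$ with $\|\xi\|\le\delta$, induction on $t\le T$ gives

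$$\|F_0^t(\rho^{-T}\xi)\|\le\delta\rho^{t-T}\prod_{s=0}^{t-1}\big(1+2K\delta\rho^{s-T}\big)\le2\delta\rho^{t-T}.$$

The maps $\Phi_T$ are thus holomorphic and uniformly bounded on this ball. By Cauchy's estimates, they are bounded in $C^2$ on the ball of radius $\delta/2$. For fixed $k$, the identity

$$\Phi_T(\xi)=F_0^k\big(\Phi_{T-k}(\rho^{-k}\xi)\big)$$

extends the $C^2$ bound to the real ball of radius $\rho^k\delta/2$. The Arzelà–Ascoli theorem and a diagonal argument give the required subsequence. ∎

## References

1. L. Arnold and I. Chueshov. Order-preserving random dynamical systems: equilibria, attractors, applications. *Dynamics and Stability of Systems* 13, 1998.
2. M. Buehner and P. Young. A tighter bound for the echo state property. *IEEE Transactions on Neural Networks* 17, 2006.
3. K. Borsuk. Drei Sätze über die $n$-dimensionale euklidische Sphäre. *Fundamenta Mathematicae* 20, 1933.
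4. A. Ceni, P. Ashwin, L. Livi, and C. Postlethwaite. The echo index and multistability in input-driven recurrent neural networks. *Physica D* 412, 2020.
5. X. Cabré, E. Fontich, and R. de la Llave. The parameterization method for invariant manifolds I. *Indiana University Mathematics Journal* 52, 2003.
6. L. Gonon and J.-P. Ortega. Fading memory echo state networks are universal. *Neural Networks* 138, 2021.
7. L. Grigoryeva and J.-P. Ortega. Echo state networks are universal. *Neural Networks* 108, 2018. arXiv:1806.00797.
8. T. Hirayama and K. Yano. Strong solutions of Tsirelson's equation in discrete time taking values in compact spaces with semigroup action. arXiv:1005.0038.
9. H. Jaeger. The "echo state" approach to analysing and training recurrent neural networks. GMD Report 148, 2001.
10. A. S. Kechris, S. Solecki, and S. Todorcevic. Borel chromatic numbers. *Advances in Mathematics* 141, 1999.
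11. N. A. Knorozova and A. Ronca. On the expressivity of recurrent neural cascades. arXiv:2312.09048.
12. Z. Li and Y. Yang. Universality and approximation bounds for echo state networks with random weights. arXiv:2206.05669.
13. G. Manjunath. Stability and memory-loss go hand-in-hand: three results in dynamics and computation. *Proceedings of the Royal Society A* 476, 2020.
14. G. Manjunath and H. Jaeger. Echo state property linked to an input: exploring a fundamental characteristic of recurrent neural networks. *Neural Computation* 25, 2013.
15. G. Ochs and V. I. Oseledets. Topological fixed point theorems do not hold for random dynamical systems. *Journal of Dynamics and Differential Equations* 11, 1999.
16. J.-P. Ortega and F. Rossmannek. Stochastic dynamics learning with state-space systems. arXiv:2508.07876.
17. B. Rider and C. D. Sinclair. Extremal laws for the real Ginibre ensemble. *Annals of Applied Probability* 24, 2014.
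18. G.-C. Rota and G. Strang. A note on the joint spectral radius. *Indagationes Mathematicae* 22, 1960.
19. S. Shelah. Can you take Solovay's inaccessible away? *Israel Journal of Mathematics* 48, 1984.
20. B. S. Tsirelson. An example of a stochastic differential equation that has no strong solution. *Teoriya Veroyatnostei i ee Primeneniya* 20, 1975.
21. I. B. Yildiz, H. Jaeger, and S. J. Kiebel. Re-visiting the echo state property. *Neural Networks* 35, 2012.
22. M. Yor. Tsirel'son's equation in discrete time. *Probability Theory and Related Fields* 91, 1992.
23. K. Yano. Random walk in a finite directed graph subject to a road coloring. arXiv:1005.0079.
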